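# A Short Likelihood-Ratio Approach to the Entropy Measure of Spatial Association: Under m-Dependent Data

Claude

*Autonomous unpublished manuscript*

Yuan (2018) measures the association between two spatial individuals by a ratio of mutual information to entropy. The main theorem there asserts that a split-sample kernel estimator of this ratio is asymptotically normal for stationary m-dependent data. That theorem is false as stated, so it cannot be proved at full strength. In this paper we give counterexamples, and a short proof of a corrected theorem for the same estimator and the same dependence over time. The correction changes the bandwidth condition and the covariance matrix, and adds tail and regularity conditions. A single likelihood-ratio inequality delivers consistency, a convergence rate and normality. We never expand the logarithm of the density estimator, truncate it, or compute the variance of an entropy estimator.

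Keywords: spatial association; entropy; m-dependence; Kullback–Leibler risk

## 1. Introduction

### *1.1 Statement of Problems*

Association between heterogeneous individuals is often asymmetrical. To quantify it, Yuan (2018) proposed

$$r_{ij}=\frac{I_{ij}}{H_i}=1+\frac{H_j-H_{ij}}{H_i},\tag{1-1}$$

where $H_i,H_j,H_{ij}$ are the entropies of the marginal and joint densities $f_i,f_j,f_{ij}$ of individuals $i$ and $j$. From $T$ observations, the estimator $\hat r_{ij}$ fits kernel densities at the odd times and evaluates them at the $n=[T/2]$ even times. The assumptions of that paper amount to the following.

- The data are stationary and m-dependent.
- The densities are positive, square integrable and three times differentiable, and integrals of the forms $\int f''f$ and $\int (f'')^2f$ exist.
- The entropies are positive and the log-densities have finite variance.
- The kernels are positive, symmetric, square integrable densities with finite variance.
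- The bandwidths satisfy $h_i\asymp h_j\to0$ and

$$nh_ih_j\to\infty,\qquad \sqrt n\,h_ih_j\to0.\tag{1-2}$$

Its Theorem 1 claims consistency, and its Theorem 2 claims the rate $O_p(h_i^4+h_j^4+n^{-1/2})$. Its main result, Theorem 3, claims that $\sqrt n(\hat r_{ij}-r_{ij})\to\mathcal N(0,a^{\mathrm T}\Sigma a)$. Here $a$ is the gradient of (1-1), and $\Sigma$ is the covariance matrix of the three log-densities at a single time.

Section 3 exhibits three separate failures. Under (1-2), $\sqrt n(\hat r_{ij}-r_{ij})$ can diverge even for independent normal data. The matrix $\Sigma$ omits serial covariances. With heavy tails, the estimator can be inconsistent. Our purpose is therefore to repair the three theorems and to prove them as simply as possible.

### *1.2 Previous work review*

For independent data in dimension $d$, Joe (1989) and Hall & Morton (1993) studied kernel entropy estimators by expansions. A bias term of order $(nh^d)^{-1}$ is familiar from this literature. Hall (1987) showed that Kullback–Leibler loss depends on how the tails of the kernel compare with those of the density. These known phenomena lie behind our first and third examples.

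The simplest normality proof that we know for split-sample estimators is the von Mises argument presented by Kandasamy et al. (2015). It uses independent data on a compact set, a density bounded away from zero, and a clipped density estimator. None of these is available here. In particular, the odd and even samples are dependent on each other.

Without a lower bound on the density, the usual aim is to compare the estimator with the sample mean of $-\log f$, and we follow that plan. The closest work in spirit is Eggermont & LaRiccia (1999), who used Kullback–Leibler bounds and submartingales for a univariate estimator with the Laplace kernel. Berrett, Samworth & Yuan (2019) obtained stronger, uniform conclusions for nearest neighbour estimators through long bias and variance expansions. Ghosh et al. (2026) treated maximum likelihood over Gaussian mixtures using bracketing entropy. All three concern independent data and other estimators.

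Several of our tools are borrowed. Inequality (S-1) is a form of the Pinsker–Barron bound for log-likelihood ratios (Barron 1986). Lemma 1 adapts the classical leave-one-out analysis of Laplace's add-one rule (see Mourtada & Gaïffas 2022). Lemma 3 uses the standard packing bound for nearest neighbour distances (see Liitiäinen et al. 2008). Removing the time neighbours of a test point is the device of Burman, Chow & Nolan (1994), although we use it only inside the proof. Our contribution is to combine these tools, chiefly in Lemma 2, which handles the dependence between the two samples.

## 2. Estimation

Fix $i$ and $j$, and write $h=h_i$. Constants $C$ do not depend on $T$. Put

$$\lambda_n=E\max_{1\le s\le n}(1+|Z_s|^2),$$

where the $Z_s$ are independent with density $f_{ij}$. By Jensen's inequality, $\lambda_n=O(n^{2/p})$ if a moment of order $p\ge2$ is finite, and $\lambda_n=O(\log n)$ for normal data.

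**Assumptions**

**A.1** The sequence $(X_i(t),X_j(t))$, $t\in\mathbb Z$, is strictly stationary and m-dependent.

**A.2** The densities $f_i,f_j,f_{ij}$ are positive, and $H_i>0$. The observations and their three log-densities have finite second moments.

**A.3** Each of the kernels $K_i,K_j$ is a bounded symmetric density, nonincreasing on $[0,\infty)$, with finite fourth moment. For some $\kappa>0$, it satisfies $K(u)\ge\kappa e^{-u^2/\kappa}$.

**A.4** We have $h_i\asymp h_j\to0$ and $\lambda_n/(nh^2)\to0$.

**A.5** The density $f_{ij}$ is $C^2$, and $\int(\partial_l^2f_{ij})^2/f_{ij}<\infty$ for $l=1,2$.

The normal, Laplace and logistic kernels satisfy A.3. Nondegenerate normal densities and their finite mixtures satisfy A.5. Observations at different times need not have a joint density.

We use A.1 in the following form: two finite sets of times at distance greater than $m$ carry independent observations. To see this, cut their union at every gap greater than $m$. The pieces are mutually independent, and each lies in one of the two sets.

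### *2.1 Construction of Estimators*

The three entropies are treated together. Let $Y_t\in\mathbb R^d$ stand for $X_i(t)$, $X_j(t)$ or the pair, and let $f$ and $H$ be its density and entropy. Let $k$ be the corresponding scaled kernel: $h_i^{-1}K_i(\cdot/h_i)$, $h_j^{-1}K_j(\cdot/h_j)$, or their product on $\mathbb R^2$. For a finite set of times $A$, write

$$S_A(x)=\sum_{s\in A}k(x-Y_s),\qquad \hat f_A=S_A/|A|.$$

Let $\hat f$ be the estimate built from all $N=[(T+1)/2]$ odd times in $\{1,\dots,T\}$. Yuan's estimators are

$$\hat H=-\frac1n\sum_{t=1}^n\log\hat f(Y_{2t}),\qquad \hat r_{ij}=1+\frac{\hat H_j-\hat H_{ij}}{\hat H_i}.$$

Our starting point is the identity

$$\hat H=-\frac1n\sum_{t=1}^n\log f(Y_{2t})+R,\qquad R=\frac1n\sum_{t=1}^n\log\frac{f}{\hat f}(Y_{2t}).\tag{2-1}$$

The first term is an ordinary sample mean. By A.1 and A.2, it equals $H+O_p(n^{-1/2})$.

With $\mathbf H=(H_i,H_j,H_{ij})^{\mathrm T}$ and its estimator $\hat{\mathbf H}$, direct substitution also gives

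$$\hat r_{ij}-r_{ij}=\frac{H_i}{\hat H_i}\,a^{\mathrm T}(\hat{\mathbf H}-\mathbf H),\qquad a=\frac{(1-r_{ij},\,1,\,-1)^{\mathrm T}}{H_i}.\tag{2-2}$$

Hence only $R$ has to be studied.

### *2.2 Consistency*

Set $c=2m+1$, $M=\sup k$, $g=k*f$ and $\nu=\lceil n/(2c)\rceil$. For independent $Z_0,\dots,Z_\nu$ with density $f$, define

$$b=\int f\log\frac fg,\qquad v=E\log\Big(1+\frac{M}{\sum_{s=1}^{\nu}k(Z_0-Z_s)}\Big),\qquad \Delta=b+cv.$$

Thus $b$ is the cost of smoothing, while $v$ measures how much one additional observation can raise the log-estimate. The four lemmas below are proved in full in the supplementary materials.

**Lemma 1.** *Assume A.1–A.3 and $\Delta<\infty$. Let $|A|\ge n/2$, and let $Y\sim f$ be independent of $(Y_s)_{s\in A}$. Then*

$$E\log\Big(1+\frac{cM}{S_A(Y)}\Big)\le cv,\qquad 0\le E\log\frac{f}{\hat f_A}(Y)\le\Delta.\tag{2-3}$$

**Lemma 2.** *Under A.1–A.3, if $n\ge(4c)^3$ and $\Delta\le1$, then*

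$$E|R|\le3\Delta+12c\,(\Delta/n)^{1/3}.\tag{2-4}$$

It remains to bound the two parts of $\Delta$. Neither involves dependent data.

**Lemma 3.** *Under A.2–A.4, $v=O(\lambda_n/(nh^2))$. If $d=1$ and $K(u)=\frac12e^{-|u|}$, then $v=O(\sqrt{\lambda_n}/(nh))$.*

**Lemma 4.** *Under A.2–A.4, $b\to0$. If A.5 also holds, then $b=O(h^4)$.*

**Theorem 1.** *Under A.1–A.4, $\hat r_{ij}\xrightarrow{p}r_{ij}$.*

Indeed, $\Delta\to0$ by Lemmas 3 and 4, so $E|R|\to0$ by Lemma 2. Now apply (2-1) and (2-2).

Since $(\Delta/n)^{1/3}\le\max(\Delta,n^{-1/2})$, the same argument proves the rate.

**Theorem 2.** *Under A.1–A.5,*

$$\hat r_{ij}-r_{ij}=O_p\Big(n^{-1/2}+h^4+\frac{\lambda_n}{nh^2}\Big).\tag{2-5}$$

### *2.3 Approximate Normality*

Let $W_t$ be the vector $-(\log f_i,\log f_j,\log f_{ij})^{\mathrm T}$ evaluated at the observation of time $t$, and put

$$\Sigma_*=\sum_{|l|\le m/2}\operatorname{Cov}(W_0,W_{2l}).$$

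The term $l=0$ is Yuan's $\Sigma$, so the two matrices agree when $m\le1$.

**Theorem 3.** *Assume A.1–A.5 and*

$$\sqrt n\,h^4\to0,\qquad \sqrt n\,h^2/\lambda_n\to\infty.\tag{2-6}$$

*Then $\sqrt n(\hat{\mathbf H}-\mathbf H)\xrightarrow{d}\mathcal N(0,\Sigma_*)$, and*

$$\sqrt n\,(\hat r_{ij}-r_{ij})\xrightarrow{d}\mathcal N(0,a^{\mathrm T}\Sigma_*a).\tag{2-7}$$

*Proof.* Lemmas 3 and 4 give $\sqrt n\Delta\to0$ for each of the three entropies. By Lemma 2,

$$\sqrt n\,E|R|\le3\sqrt n\Delta+12c(\sqrt n\Delta)^{1/3}\to0.$$

Hence $\sqrt n(\hat{\mathbf H}-\mathbf H)=n^{-1/2}\sum_{t=1}^n(W_{2t}-\mathbf H)+o_p(1)$.

The classical central limit theorem for m-dependent sequences (Diananda 1955) states the following. If $(U_t)$ is real, centred, strictly stationary and m-dependent with finite variance, then $n^{-1/2}\sum_{t=1}^nU_t\to\mathcal N(0,\sum_l\operatorname{Cov}(U_0,U_l))$. Applied to each linear combination of $W_{2t}-\mathbf H$, it gives the first claim. The second follows from (2-2) and Slutsky's lemma. ∎

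If a moment of order $p>8$ is finite, then (2-6) holds for $h=n^{-\gamma}$ with $1/8<\gamma<1/4-1/p$. For normal data, every $\gamma\in(1/8,1/4)$ is allowed.

## 3. Counterexamples

The densities below are smooth and positive, with bounded derivatives, positive entropies and log-densities of finite variance. The kernels are normal or Laplace. Thus all of Yuan's assumptions on data and kernels hold.

Let $\varphi_2$ denote the centred bivariate normal density with unit variances and correlation $1/2$.

### *3.1 Example 1: the bandwidth*

Take independent observations from $f=\varphi_2$, Laplace kernels, and **any** bandwidths $h_i\asymp h_j$ satisfying (1-2). We show that

$$\sqrt n(\hat r_{ij}-r_{ij})\xrightarrow{p}-\infty,\tag{3-1}$$

which contradicts Theorems 2 and 3 of Yuan (2018).

Put $\delta_n=n^{-1/2}+\sqrt{\log n}/(nh)$. By (1-2), $\delta_n=o(1/(nh^2))$, and so $\delta_n\to0$. The proofs of Lemmas 3 and 4 use only the part $h_i\asymp h_j\to0$ of A.4. Hence Lemmas 2–4 show that $\hat H_i-H_i$ and $\hat H_j-H_j$ are $O_p(\delta_n)$. By (2-1) and (2-2), it suffices to prove that the joint remainder satisfies $P(R\le\delta)\to0$ whenever $\delta$ is a fixed positive multiple of $\delta_n$.

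For fixed $x\in\mathbb R^2$, the independent terms $k(x-Y_s)$ are $O(h^{-2})$ and have variance of exact order $h^{-2}$. Since $nh^2\to\infty$, Lindeberg's theorem shows that the standardized $\hat f(x)$ is asymptotically normal. Its standard deviation has order $(nh^2)^{-1/2}\gg\sqrt\delta$. Therefore, whatever its mean,

$$P\big(|\hat f(x)-f(x)|\le8\sqrt\delta\big)\to0.$$

Integrate this over the unit square and apply Markov's inequality. With probability tending to one, $|\hat f-f|>8\sqrt\delta$ on at least half of the square, and so $\|\hat f-f\|_1\ge4\sqrt\delta$. On that event, Cauchy–Schwarz gives

$$\int\sqrt{f\hat f}\le\big(1-\tfrac14\|\hat f-f\|_1^2\big)^{1/2}\le e^{-2\delta}.$$

Conditionally on the odd observations, $e^{-nR/2}$ has mean $(\int\sqrt{f\hat f})^n$. The conditional probability of $R\le\delta$ is then at most $e^{n\delta/2-2n\delta}\to0$. This proves (3-1).

### *3.2 Example 2: the covariance*

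Changing the bandwidth alone does not repair the theorem. Let the pair be $Y_t=(\varepsilon_t+\varepsilon_{t-2})/\sqrt2$, where the $\varepsilon_t$ are independent with density $\varphi_2$. Use normal kernels and $h_i=h_j=n^{-1/6}$, so that our Theorem 3 applies with $m=2$.

Up to an additive constant, $a^{\mathrm T}W_t$ is a quadratic form in $Y_t$. The form is nonzero, because only $\log f_{ij}$ contributes a cross term. Since $\operatorname{Cov}(Y_0,Y_2)=\frac12\operatorname{Var}(Y_0)$, the formula for normal fourth moments gives

$$\operatorname{Cov}(a^{\mathrm T}W_0,a^{\mathrm T}W_2)=\tfrac14\,a^{\mathrm T}\Sigma a>0.$$

The limiting variance is thus $\frac32a^{\mathrm T}\Sigma a$.

### *3.3 Example 3: the tails*

Take observations independent over time, with $X_j$ standard normal and $X_i=X_j+\zeta$, where $\zeta$ is an independent standard Cauchy variable. Then $r_{ij}>0$. Use normal kernels and $h_i=h_j=n^{-1/3}$, which satisfy (1-2).

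Since $\hat H_j$ involves only normal data, the proof of Theorem 1 gives $\hat H_j\xrightarrow{p}H_j$. Also $\hat f_{ij}(x,y)\le\hat f_i(x)/h$, so

$$\hat H_i+\hat H_j-\hat H_{ij}\le\hat H_j+\log(1/h).\tag{3-2}$$

Consider the event that $X_i\le n$ at every odd time and $X_i>2n$ at some even time. As $P(X_i>x)\sim1/(\pi x)$, its probability tends to $e^{-1/\pi}(1-e^{-1/(2\pi)})>0$.

On this event, $\hat f_i\le h^{-1}e^{-n^2/(2h^2)}$ at one test point, and $\hat f_i\le h^{-1}$ at the others. Hence $\hat H_i\ge n/(2h^2)+\log h$. Dividing (3-2) by $\hat H_i$, we obtain $\liminf P(\hat r_{ij}<r_{ij}/2)>0$. This contradicts Theorem 1 of Yuan (2018).

## 4. Conclusion

The normality theorem of Yuan (2018) fails under its own assumptions, but holds for the unchanged estimator in the form (2-7). The proof is short because $nR$ is nearly a sum of log-likelihood ratios, and the size of a log-likelihood ratio is controlled by its mean.

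Some limitations remain. The examples show that the bandwidth condition and the covariance must change, and that some restriction on tails is needed. They do not show that A.2–A.5 and (2-6) are the weakest possible conditions. We also make no claim about the expectation of $\hat r_{ij}$, which is the subject of a second formula in Yuan's Theorem 2.

## Supplementary Materials

**Proof of Lemma 1**

Some residue class modulo $c$ contains $\nu$ elements of $A$, and their observations are independent. Discard the other terms of $S_A$ and use $\log(1+cu)\le c\log(1+u)$. This gives the first inequality.

Next fix $x$, and write $w_s=k(x-Y_s)$ and $S=S_A(x)$. For $s\in A$, let $S^{(s)}$ be $S$ with all times within distance $m$ of $s$ removed. It is independent of $w_s$, and $S^{(s)}\le S\le S^{(s)}+cM$. Since $Ew_s=g(x)$,

$$E\frac{g(x)}{S+cM}\le E\frac{g(x)}{S^{(s)}+cM}=E\frac{w_s}{S^{(s)}+cM}\le E\frac{w_s}{S}.$$

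Summing over $s\in A$ yields $E\big[|A|g(x)/(S+cM)\big]\le1$. Now evaluate the following identity at $Y$:

$$\log\frac f{\hat f_A}=\log\frac fg+\log\frac{|A|g}{S_A+cM}+\log\Big(1+\frac{cM}{S_A}\Big).$$

The first term has mean $b$. The second has mean at most $0$, by $\log u\le u-1$. The third has mean at most $cv$.

Finally, $E(\hat f_A/f)(Y)=1$. So $\log u\le u-1$ also shows that the left side has integrable negative part and nonnegative mean. ∎

**Proof of Lemma 2**

We bound $ER$ from below and $ER^+$ from above, and then use $E|R|=2ER^+-ER$.

*Lower bound.* Fix an even time $t$, and let $A$ consist of the odd sample times at distance greater than $m$ from $t$. Then $|A|\ge N-c\ge n/2$, and

$$\hat f\le\frac{S_A+cM}{|A|}=\hat f_A\Big(1+\frac{cM}{S_A}\Big).$$

Lemma 1 with $Y=Y_t$ gives $E\log(f/\hat f)(Y_t)\ge-cv$. Hence $ER\ge-\Delta$.

*Upper bound.* For every real $x$, we have $\frac12(x^-)^2\le e^{-x}-1+x$. So an integrable variable $\Lambda$ with $Ee^{-\Lambda}=1$ satisfies $E(\Lambda^-)^2\le2E\Lambda$, and therefore

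$$E\Lambda^+\le E\Lambda+\sqrt{2E\Lambda}.\tag{S-1}$$

Let $q=\lceil(n/\Delta)^{1/3}\rceil$. Since $1\ge\Delta\ge v\ge\log(1+1/\nu)\ge1/n$, we have $4c\le q\le n$. Divide the even sample times into their $q$ residue classes $B$ modulo $2q$. Each class has at most $2n/q$ elements.

For a class $B$, let $A$ consist of the odd sample times at distance greater than $m$ from $B$. Then $|A|\ge N(1-2c/q)\ge n/2$, and

$$\hat f\ge(1-2c/q)\hat f_A\ge e^{-4c/q}\hat f_A.$$

Consequently,

$$R\le\frac{4c}q+\frac1n\sum_B\Lambda_B,\qquad \Lambda_B=\sum_{t\in B}\log\frac f{\hat f_A}(Y_t).$$

The $Y_t$ with $t\in B$ are independent, and are jointly independent of the density $\hat f_A$. Thus $Ee^{-\Lambda_B}=1$, while $E\Lambda_B\le|B|\Delta$ by Lemma 1. From (S-1) and $\sum_B\sqrt{|B|}\le\sqrt{qn}$, we get

$$ER^+\le\frac{4c}q+\Delta+\sqrt{\frac{2q\Delta}n}\le\Delta+(4c+2)(\Delta/n)^{1/3}.$$

Together with the lower bound, this proves (2-4). ∎

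**Proof of Lemma 3**

Take $\alpha=2$ for the first claim and $\alpha=1$ for the second. In both cases $\alpha\ge d$, and

$$k(x)\ge C^{-1}M\exp(-C|x/h|^\alpha).\tag{S-2}$$

Among $Z_0,\dots,Z_\nu$, let $L=\max_s|Z_s|$, and let $\rho_s\le2L$ be the distance from $Z_s$ to its nearest neighbour. By symmetry,

$$(\nu+1)v=E\sum_{s=0}^\nu\eta_s,\qquad \eta_s=\log\Big(1+\frac M{\sum_{u\ne s}k(Z_s-Z_u)}\Big).$$

Partition $\mathbb R^d$ into cubes of side $h$. At most $(2+2L/h)^d$ of them contain points. If a cube contains $\ell\ge2$ points, then (S-2) gives $\eta_s\le C/(\ell-1)$ for each of them, so the cube contributes at most $2C$. For a point alone in its cube, (S-2) gives $\eta_s\le C+C(\rho_s/h)^\alpha$.

The open balls with centres $Z_s$ and radii $\rho_s/2$ are disjoint, and they lie in a ball of radius $2L$. Comparing volumes,

$$\sum_s\Big(\frac{\rho_s}{4L}\Big)^\alpha\le\sum_s\Big(\frac{\rho_s}{4L}\Big)^d\le1.$$

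Hence $\sum_s\eta_s\le C(1+L/h)^\alpha$. For large $n$, we have $h\le1$ and $n/(2c)\le\nu+1\le n$. Jensen's inequality then gives $v\le Cn^{-1}(\lambda_n/h^2)^{\alpha/2}$. ∎

**Proof of Lemma 4**

Kullback–Leibler divergence does not increase on passing to marginals, so it suffices to treat $f=f_{ij}$.

*Convergence.* Let $Y\sim f$ and $h\le1$. On each square $Q$ of a grid of side $h$, (S-2) gives $g\ge C^{-1}h^{-2}P(Y\in Q)$. Therefore

$$E\frac{e^{-|Y|}}{g(Y)}\le C\sum_Qh^2\sup_{x\in Q}e^{-|x|}\le C.$$

By this bound and A.2, the variables

$$\log^+\frac fg(Y)\le|\log f(Y)|+|Y|+\log^+\frac{e^{-|Y|}}{g(Y)}$$

are bounded in $L^2$. They tend to zero in probability, because $E|(g/f)(Y)-1|=\|k*f-f\|_1\to0$. Hence $0\le b\le E\log^+(f/g)(Y)\to0$.

*Rate.* Label the two coordinates, kernels and bandwidths by $l=1,2$, and let $e_l$ be the unit vectors. Write

$$P_l\phi(x)=\int K_l(u)\phi(x+h_lue_l)\,du,\qquad \chi(\phi,\psi)^2=\int\frac{(\phi-\psi)^2}{\psi}.$$

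Taylor's formula and the symmetry of $K_l$ give

$$|P_lf-f|\le h_l^2\int_0^1G_s\,ds,\qquad G_s(x)=\int u^2K_l(u)\,|\partial_l^2f(x+sh_lue_l)|\,du.$$

For $0<s\le1$ we have $K_l(w/s)\le K_l(w)$, so $\int K_l(u)f(x+sh_lue_l)\,du\le P_lf(x)/s$. By Cauchy–Schwarz,

$$\frac{G_s(x)^2}{P_lf(x)}\le\frac1s\int u^4K_l(u)\,\frac{(\partial_l^2f)^2}{f}(x+sh_lue_l)\,du.$$

By A.3 and A.5, the integral of the right side over $x$ is at most $C/s$. Minkowski's inequality now yields

$$\chi(f,P_lf)\le Ch^2\int_0^1s^{-1/2}\,ds=O(h^2).$$

Put $g_1=P_1f$, and note that $g=P_1P_2f$. Then $\chi_1:=\chi(f,g_1)=O(h^2)$. Cauchy–Schwarz, in the form $(P_1\phi)^2/P_1\psi\le P_1(\phi^2/\psi)$, also gives $\chi_2:=\chi(g_1,g)\le\chi(f,P_2f)=O(h^2)$. Finally,

$$b=\int f\log\frac f{g_1}+\int g_1\log\frac{g_1}g+\int(f-g_1)\log\frac{g_1}g\le\chi_1^2+\chi_2^2+\chi_1\chi_2=O(h^4).$$

For the first two integrals we used $\log u\le u-1$. For the third we used $|\log u|\le|u-1|/\sqrt u$ and Cauchy–Schwarz. ∎
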